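# Optimal Linear-Exponential Rates of Competitive Networks for Sparse Reconstruction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Centorrino, Gokhale, Davydov, Russo and Bullo proved that the positive firing-rate competitive network (PFCN) converges linear-exponentially if the dictionary is a restricted isometry and the vector field is differentiable at the equilibrium. Their linear rate depends on the input and can be arbitrarily small. We remove both hypotheses and determine all achievable rates. For every dictionary, a single linear-exponential bound holds for all inputs and initial conditions, including those leading to degenerate or non-isolated equilibria. The best linear rate is the threshold times the sharpness constant of basis pursuit. The best exponential rate is the inverse square of the Lipschitz constant of basis pursuit. Both are attained at once, with an offset at most an absolute constant times their ratio. We also find the best rates for a fixed input, and show that global exponential stability holds exactly when the kernel of the dictionary contains no nonzero non-negative vector. Corresponding results hold for the signed network.

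## I. Introduction

Sparse reconstruction asks for an approximation of a stimulus by a few elements of a dictionary. The locally competitive algorithm of Rozell et al. [4] solves this problem with a recurrent network, whose convergence was analyzed in [5]. Centorrino et al. [1] introduced two firing-rate counterparts: the firing-rate competitive network (FCN) and its positive version, the PFCN. Both are instances of proximal gradient dynamics [6].

The main theorem of [1] bounds the distance from the equilibrium by a function that decreases first linearly and then exponentially. It assumes the restricted isometry property (RIP) and differentiability of the vector field at the equilibrium. Its linear rate is proportional to the radius of a ball on which no neuron switches, so it deteriorates as any neuron approaches its threshold.

The same authors sharpened the intercept and the crossing time in [2], still assuming local strong contractivity. Gokhale, Davydov and Bullo [3] obtained exponential decay of the cost from a proximal Polyak–Łojasiewicz inequality. For the underdetermined lasso, the constant in that inequality depends on the sublevel set. Sontag [7] discusses how saturated versions of such inequalities produce linear-exponential behavior in smooth gradient flows.

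In discrete time, geometric convergence of iterative thresholding follows from restricted injectivity [8], Hoffman-type error bounds [9], [10], or second-order growth [11]. Tao, Boley and Zhang [12] identified a constant-step regime, which corresponds to the linear phase. The rates in these works depend on the data or on the region visited by the iterates. To our knowledge, the optimal speed of the linear phase has not been determined, nor has an optimal bound valid for all inputs.

Our contributions are as follows.

(i) For every dictionary, we characterize the pairs of rates for which a linear-exponential bound holds uniformly over inputs and initial conditions. No RIP, nondegeneracy or uniqueness is assumed.

(ii) We give the corresponding characterization for a fixed input, and a necessary and sufficient condition for global exponential stability.

(iii) We prove two general results that convert error bounds into convergence estimates with no loss in either rate.

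Section II contains preliminaries, Section III the results, and Section IV two examples. The proofs are in Section V and the Appendix. Section VI concludes.

## II. Mathematical Preliminaries

### A. Notation

We write $\|\cdot\|$ and $\operatorname{dist}$ for the Euclidean norm and distance, and set $\inf\emptyset=+\infty$. Projections are Euclidean. The dictionary $\Phi\in\mathbb R^{m\times n}$ has unit-norm columns $\Phi_i$. It is RIP of order $k$ with constant $\delta\in[0,1)$ if $(1-\delta)\|y\|^2\le\|\Phi y\|^2\le(1+\delta)\|y\|^2$ whenever $y$ has at most $k$ nonzero entries.

We measure errors in the norm
$$\|y\|_\Phi^2=\|y\|^2+\|\Phi y\|^2 .$$
Up to a factor $2$, the norm used in [1] is $\|(I+(\Phi^\top\Phi)^{1/2})y\|$. This lies between $\|y\|_\Phi$ and $\sqrt2\|y\|_\Phi$, and equals $\|y\|_\Phi$ on $\ker\Phi$.

### B. The Sparse Reconstruction Problems

Fix $\lambda>0$. For an input $u\in\mathbb R^m$, consider
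$$\min_{y\in\mathbb R^n}\ E(y):=\tfrac12\|u-\Phi y\|^2+\lambda S(y).\tag{1}$$
In the *signed problem*, $S(y)=\|y\|_1$. In the *positive problem*, $S(y)=\|y\|_1$ for $y\ge0$ and $S(y)=+\infty$ otherwise. We treat the two together.

The solution set $X^\star$ is nonempty, compact and convex, and all solutions have the same image $\bar u=\Phi x^\star$. Let $r=u-\bar u$. The optimality condition is $\Phi^\top r\in\lambda\partial S(x^\star)$. Since $S$ is positively homogeneous, the function
$$B(y)=\lambda S(y)-r^\top\Phi y$$
is non-negative and vanishes on $X^\star$. Define
$$d(y)=\operatorname{dist}(y,X^\star),\qquad q(y)=\|\Phi y-\bar u\|,\qquad D(y)=\sqrt{d(y)^2+q(y)^2}.$$
Thus $D$ is the distance from $X^\star$ in $\|\cdot\|_\Phi$. With $K=\{y:B(y)=0\}$, expanding the square in (1) gives
$$E(y)-\min E=B(y)+\tfrac12q(y)^2,\qquad X^\star=\{y\in K:\Phi y=\bar u\}.\tag{2}$$

On $\operatorname{dom}S$ we have $B(y)=\sum_i(\lambda-\operatorname{sign}(y_i)\Phi_i^\top r)|y_i|$, with non-negative coefficients. Hence $K$ is a product of half-lines and copies of $\{0\}$. Zeroing the entries of $y\in\operatorname{dom}S$ that have a positive coefficient gives a point $y_K\in K$ with
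$$\gamma_0\|y-y_K\|_1\le B(y),\tag{3}$$
where $\gamma_0>0$ depends on the input but not on $y$.

### C. Basis Pursuit

For $\xi\in\Phi(\operatorname{dom}S)$, let $\nu(\xi)$ and $\mathrm{BP}(\xi)$ be the value and the solution set of $\min\{S(y):\Phi y=\xi\}$. For every input, $X^\star=\mathrm{BP}(\bar u)$. Since $B\ge0$, every $y\in K$ belongs to $\mathrm{BP}(\Phi y)$.

By linear programming duality, each $\xi$ has a *dual vector* $p$, meaning that $p^\top\Phi y\le S(y)$ for all $y$ and $p^\top\xi=\nu(\xi)$. The optimality condition for (1) then shows that
$$u=\xi+\lambda p\quad\Longrightarrow\quad \bar u=\xi,\quad r=\lambda p .\tag{4}$$

*Definition 1 (Constants of the dictionary).* The *sharpness constant* is
$$\eta=\inf\left\{\frac{S(y)-\nu(\Phi y)}{\operatorname{dist}(y,\mathrm{BP}(\Phi y))}:\ y\in\operatorname{dom}S,\ y\notin \mathrm{BP}(\Phi y)\right\}.$$
The *inverse Lipschitz constant* $\sigma$ is the largest number such that
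$$\sigma\operatorname{dist}(w,\mathrm{BP}(\xi'))\le\|\xi-\xi'\|\qquad\text{for all }\xi,\xi'\in\Phi(\operatorname{dom}S),\ w\in\mathrm{BP}(\xi).$$

Neither constant involves $u$ or $\lambda$. Both belong to the classical theory of linear programs [13], [14]. Sharpness of sparse recovery at a given signal is studied in [15].

## III. Main Results

### A. The Competitive Networks

The networks of [1] are
$$\dot x=-x+\operatorname{prox}_{\lambda S}\big((I-\Phi^\top\Phi)x+\Phi^\top u\big).\tag{5}$$
For the positive problem, the activation is $\operatorname{ReLU}(\cdot-\lambda\mathbf 1)$ and (5) is the PFCN. For the signed problem, it is soft thresholding and (5) is the FCN. The vector field is globally Lipschitz, so all trajectories are $C^1$ and defined for $t\ge0$.

Set $\chi_a(\tau)=\min\{1+\tau,(1-a)^{-1}\}$ for $0<a<1$, and $\chi_a(\tau)=1+\tau$ for $a\ge1$.

*Definition 2 (Linear-exponential bound).* The network has *rates* $c_{\rm lin},c_{\exp}\in(0,\infty)$ with *offset* $\kappa$ if, for every $x(0)\in\mathbb R^n$,
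$$D(x(t))\le\begin{cases}R+\kappa-c_{\rm lin}t,&0\le t\le t_{\rm cross},\\[2pt] \kappa\,\chi_{c_{\exp}}(t-t_{\rm cross})\,e^{-c_{\exp}(t-t_{\rm cross})},&t>t_{\rm cross},\end{cases}\tag{6}$$
where $R=D(x(0))$ and $t_{\rm cross}=R/c_{\rm lin}$.

The factor $\chi$ is bounded when $c_{\exp}<1$. At $c_{\exp}=1$ it accounts for a Jordan block, which does occur (Example 1).

### B. Analysis of the Networks

*Informal statement.* For every input, the network approaches the solution set at speed $\lambda\eta$ until it is within distance of order $\lambda\eta/\sigma^2$. It then converges exponentially at rate $\sigma^2$. Neither rate can be increased.

#### 1) Relating the rates to the dictionary

The counterparts of $\eta$ and $\sigma^2$ for a fixed input are
$$\eta_0=\inf_{\zeta\in\ker\Phi,\ \|\zeta\|=1}S(\zeta),\qquad \mu_u=\inf_{y\in K\setminus X^\star}\frac{q(y)^2}{d(y)^2},$$
with the convention $\mu_u=1$ if $K=\{0\}$. The following lemma is proved in the Appendix.

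**Lemma 1 (Properties of the constants).**

(i) For every input, $0<\mu_u\le1$, and some trajectory satisfies $D(x(t))=D(x(0))e^{-\mu_ut}>0$ for all $t\ge0$.

(ii) $\sigma^2=\min_u\mu_u$. In particular, $0<\sigma\le1$.

(iii) $0<\eta\le\eta_0$.

#### 2) Convergence analysis

Our main result is the following.

**Theorem 2 (Optimal rates over all inputs).** Consider the PFCN or the FCN with any dictionary, and let $c_{\rm lin},c_{\exp}\in(0,\infty)$. The bound (6) holds for all inputs with a common offset if and only if
$$c_{\rm lin}\le\lambda\eta\qquad\text{and}\qquad c_{\exp}\le\sigma^2 .$$
In that case one can take $\kappa=C\,c_{\rm lin}/c_{\exp}$, where $C$ is an absolute constant. In the first line of (6), $C=23$ suffices.

If the offset may depend on the input, as the constants in [1] do, the rates can be larger.

**Theorem 3 (Optimal rates for a fixed input).** Consider either network with any dictionary and any input $u$.

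(i) The bound (6) holds with some offset if and only if $c_{\rm lin}\le\lambda\eta_0$ and $c_{\exp}\le\mu_u$.

(ii) There are $C',a>0$ such that $D(x(t))\le C'e^{-at}D(x(0))$ for all trajectories if and only if $\eta_0=\infty$.

For the PFCN, $\eta_0=\infty$ means that $\ker\Phi\cap\mathbb R^n_{\ge0}=\{0\}$. For the FCN it means that $\ker\Phi=\{0\}$. Thus positivity can remove the linear phase for an overcomplete dictionary, whereas the signed network always has one.

*Remark 1 (Convergence to a point).* By Lemma 5 below, $\|x(t)-x^\star\|_\Phi$ is nonincreasing for each $x^\star\in X^\star$. Hence $\|x(s)-x(t)\|_\Phi\le2D(x(t))$ for $s\ge t$. Every trajectory therefore converges to a solution $x_\infty$, and $\|x(t)-x_\infty\|_\Phi\le2D(x(t))$.

*Remark 2 (A universal linear rate).* If $\Phi\zeta=0$, unit normalization gives $|\zeta_i|\le\sum_{j\ne i}|\zeta_j|$. Therefore $\|\zeta\|^2\le\|\zeta\|_\infty\|\zeta\|_1\le\|\zeta\|_1^2/2$, and $\eta_0\ge\sqrt2$. For a fixed input, the linear rate $\sqrt2\lambda$ is thus always achievable.

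Under RIP the method also gives explicit constants. Define the *margin* of neuron $i$ as $\lambda-\Phi_i^\top r$ for the PFCN and $\lambda-|\Phi_i^\top r|$ for the FCN.

**Corollary 4 (Restricted isometries).** Suppose $\Phi$ is RIP of order $k$ with constant $\delta$, and at most $k$ neurons have margin less than $\gamma>0$. Then (6) holds with
$$c_{\rm lin}=\tfrac14\gamma\sqrt{1-\delta},\qquad c_{\exp}=1-\delta,\qquad\kappa=Cc_{\rm lin}/c_{\exp},$$
where $C$ is an absolute constant.

Unlike the constants of [1], these do not involve the amplitudes of the active neurons or the norm of the coupling between active and inactive neurons. Neurons exactly at threshold are allowed.

## IV. Examples

Both examples concern the PFCN with $m=2$ and $n=3$.

*Example 1 (An almost degenerate equilibrium).* Let the three atoms make angles of $120^\circ$. Then $\ker\Phi$ is spanned by $\mathbf 1$, and $\mathrm{BP}(\Phi y)=\{y-(\min_iy_i)\mathbf 1\}$. Hence $\eta=\eta_0=\sqrt3$. Each cone $K$ involves at most two atoms. Any pair has Gramian eigenvalues $1/2$ and $3/2$, and $\sigma^2=1/2$.

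For $\varepsilon\ge0$, the input $u=\Phi_1+\varepsilon\Phi_2+2\lambda(\Phi_1+\Phi_2)$ has solution $(1,\varepsilon,0)$. This point is at distance $O(\varepsilon)$ from a switching hyperplane. The linear rate of [1] is therefore $O(\varepsilon)$, and that theorem does not apply at $\varepsilon=0$. Theorem 2 gives the rates $\sqrt3\lambda$ and $1/2$, with offset $O(\lambda)$, for every $\varepsilon$.

For $u=(1+\lambda)\Phi_1$, the solution is $(1,0,0)$ and $\mu_u=1$. For small $\tau>0$, the curve $x(t)=(1+\frac\tau2te^{-t},\ \tau e^{-t},\ 0)$ is a trajectory. So the factor $\chi$ cannot be omitted from Theorem 3.

*Example 2 (The two theorems differ).* Let $\Phi_1=(1,0)$, $\Phi_2=(0,1)$ and $\Phi_3=(1,1)/\sqrt2$. The kernel is spanned by $\zeta=(1,1,-\sqrt2)$, so $\eta_0=\infty$. However, $\mathrm{BP}(\Phi y)=\{y-\min\{y_1,y_2\}\zeta\}$, so $\eta=1-1/\sqrt2$. The network is globally exponentially stable for each input, but a bound that is uniform over inputs must have a linear phase.

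## V. Methods

We first derive convergence estimates from two conditions, and then verify the conditions. Each has parameters $c>0$ and $0<\mu\le1$, and we write $\rho=c/\mu\ge c$.

**(L)** For every $y\in\operatorname{dom}S$ there is a point $w$ such that
$$q(w)\le q(y),\qquad B(w)+c\|y-w\|\le B(y),\qquad d(w)\le\rho+q(y)/\sqrt\mu .$$

**(E)** For every $y\in\operatorname{dom}S$, $\ d(y)\le B(y)/c+q(y)/\sqrt\mu$.

### A. Dissipation Inequalities

Along a trajectory, $d,q,D$ without arguments denote values at $x(t)$, and $R=D(x(0))$. Put
$$v=\dot x,\qquad z=x+v,\qquad g=\Phi^\top(\Phi x-\bar u),\qquad\beta=B(z).$$
The function $\beta$ is continuous and non-negative. By the optimality condition for the proximal operator, (5) is equivalent to
$$-v-g\in\partial B(z).\tag{7}$$
Consequently,
$$\beta\le B(w)-\langle v+g,\ v+x-w\rangle\qquad\text{for all }w.\tag{8}$$
We have $\frac12\frac{d}{dt}q^2=\langle g,v\rangle$. Also $\frac12\frac{d}{dt}d^2=\langle v,x-x^\star\rangle$, where $x^\star$ is the projection of $x$ onto $X^\star$.

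The next lemma uses the classical Lyapunov function of Antipin [16], Bolte [17], and Abbas and Attouch [18], together with the cost dissipation of [3].

**Lemma 5 (Dissipation).** For each $x^\star\in X^\star$, the function $\|x(t)-x^\star\|_\Phi$ is nonincreasing. Moreover,
$$\tfrac12\tfrac{d}{dt}D^2\le-q^2-\beta-\|v\|^2 .\tag{9}$$
If $x(0)\in\operatorname{dom}S$, then
$$\|x(t)-x(0)\|^2\le t\,\big(E(x(0))-\min E\big).\tag{10}$$

*Proof.* Taking $w=x^\star$ in (8) gives $\langle v,x-x^\star\rangle+\langle g,v\rangle\le-q^2-\beta-\|v\|^2$. This proves the first two claims. Next, define
$$b(t)=\int_0^te^{s-t}\beta(s)\,ds,\qquad\text{so that}\quad\dot b=\beta-b.$$
Since $x(t)=e^{-t}x(0)+\int_0^te^{s-t}z(s)\,ds$, Jensen's inequality gives $B(x(t))\le b_0(t):=e^{-t}B(x(0))+b(t)$. Taking $w=x$ in (8) yields $\frac{d}{dt}(b_0+\frac12q^2)\le-\|v\|^2$. Integration, (2) and the Cauchy–Schwarz inequality give (10). ∎

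The initial cost may be infinite, and even a finite initial cost is not controlled by $R$ uniformly over inputs. We avoid it as follows. Let $x_0^\star$ be the projection of $x(0)$ onto $X^\star$, and put
$$\pi(t)=e^{-t}(x(0)-x_0^\star),\qquad y(t)=x(t)-\pi(t)=e^{-t}x_0^\star+\int_0^te^{s-t}z(s)\,ds .$$
For every $x(0)\in\mathbb R^n$, Jensen's inequality and the Cauchy–Schwarz inequality give
$$B(y)\le b,\qquad\|\pi\|_\Phi=Re^{-t},\qquad\|\pi\|+\frac{\|\Phi\pi\|}{\sqrt\mu}\le\epsilon(t):=\sqrt{2/\mu}\,Re^{-t}.\tag{11}$$
In the next two proofs we assume $R>0$, since otherwise the trajectory is constant.

### B. The Linear Phase

**Proposition 6 (Linear decay).** Under (L), every trajectory satisfies
$$D(x(t))\le R-ct+23\rho\qquad\text{for }0\le t\le R/c .$$

A direct comparison argument over the whole interval would lose a term logarithmic in $R$, so we use it only on the first half. On the second half we integrate a descent inequality twice, as in Brézis's regularization estimate for subgradient flows [19].

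*Proof.* Put $\Delta=b+\frac12q^2$ and $\ell=\sqrt{D^2+2b}=\sqrt{d^2+2\Delta}$. Then $D\le\ell$ and $\ell(0)=R$. By (9),
$$\tfrac12\tfrac{d}{dt}\ell^2\le-q^2-b\le-\Delta ,\tag{12}$$
so $\ell$ is nonincreasing.

*Step 1: a lower bound on $\Delta$.* At a given time, apply (L) to $y(t)$ and set $\Gamma=b-B(w)$. Then $c\|y-w\|\le\Gamma\le b$. By (11),
$$d\le\|\pi\|+\|y-w\|+d(w)\le\Gamma/c+\rho+q/\sqrt\mu+\epsilon .\tag{13}$$
Since $q/\sqrt\mu\le q^2/(2c)+\rho/2$, we get $d\le H:=\Delta/c+\frac32\rho+\epsilon$. Hence $\ell^2\le H^2+2cH\le(H+c)^2$, and
$$\ell\le\Delta/c+\tfrac52\rho+\epsilon .\tag{14}$$

*Step 2: the interval $0\le t\le t_1:=R/(2c)$.* If $\ell(t)\le R/2$, then $\ell(t)\le R-ct$. Otherwise $\ell>R/2$ on $[0,t]$, and there (12) and (14) give
$$\dot\ell\le-c+\frac{2c}{R}\Big(\frac52\rho+\epsilon\Big).$$
The integral of the last term over $[0,t_1]$ is at most $(\frac52+2\sqrt2)\rho$. In both cases,
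$$\ell(t)\le R-ct+6\rho\qquad(0\le t\le t_1).\tag{15}$$

*Step 3: descent after $t_1$.* For $t\ge t_1$ we have $Re^{-t}\le Re^{-R/(2c)}\le c$. Thus
$$\|\pi\|\le c,\qquad\epsilon\le\tfrac32\rho,\qquad\Delta\ge c(\ell-4\rho).\tag{16}$$
We claim that
$$t\ge t_1\ \text{ and }\ \ell(t)\ge23\rho\quad\Longrightarrow\quad\dot\Delta\le-c^2+(cR+R^2)e^{-t}.\tag{17}$$
By (8), every $w'\in\operatorname{dom}S$ satisfies
$$\dot\Delta\le B(w')-b-\|v\|^2+\|v\|\,\|x-w'\|+q\cdot\big(q(w')-q\big).\tag{18}$$
Also $q\cdot(q(y)-q)\le q\|\Phi\pi\|\le R^2e^{-t}$. We distinguish three cases.

(a) Suppose $\|v\|\ge c$. Take $w'=y$ in (18). Since $\|\pi\|\le c$,
$$\dot\Delta\le-\|v\|(\|v\|-\|\pi\|)+R^2e^{-t}\le-c^2+c\|\pi\|+R^2e^{-t}.$$

(b) Suppose $\|v\|<c$ and $\Gamma\ge2c^2$. Take $w'=w$. Then
$$\dot\Delta\le-\Gamma\big(1-\|v\|/c\big)-\|v\|^2+c\|\pi\|+R^2e^{-t}.$$
The first two terms sum to at most $-c^2-(c-\|v\|)^2$.

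(c) Suppose $\Gamma<2c^2$. By (13) and (16), $d\le5\rho+q/\sqrt\mu$. Take $w'=(1-\mu)y+\mu x^\star$, where $x^\star$ is the projection of $x$ onto $X^\star$. Then
$$B(w')\le(1-\mu)b,\qquad q(w')=(1-\mu)q(y),\qquad\|x-w'\|\le\mu d+\|\pi\|\le6c+\sqrt\mu\,q .$$
Maximizing the right-hand side of (18) over $\|v\|$ gives
$$\dot\Delta\le-\mu b-\mu q^2+\tfrac14(6c+\sqrt\mu\,q)^2+R^2e^{-t}\le-\mu\Delta+18c^2+R^2e^{-t}.$$
By (16), $\mu\Delta\ge19c^2$.

Since $\|\pi\|\le Re^{-t}$, each case gives (17).

*Step 4: the interval $t_1\le t\le R/c$.* If $\ell(t)\le23\rho$, the conclusion holds. Otherwise (17) applies throughout $[t_1,t]$. With $\theta=R/c$, its error term has integral at most
$$c^2(\theta+\theta^2)e^{-\theta/2}\le c^2(2/e+16/e^2)\le3c\rho .$$
Using (16), we obtain for $s\in[t_1,t]$
$$\Delta(s)\ge\Delta(t)+c^2(t-s)-3c\rho\ge c(\ell(t)-7\rho)+c^2(t-s).$$
Put $\tau=t-t_1$ and integrate (12):
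$$\ell(t_1)^2\ge\ell(t)^2+2c\tau(\ell(t)-7\rho)+c^2\tau^2\ge(\ell(t)-7\rho+c\tau)^2 .$$
Together with (15), this gives $\ell(t)\le\ell(t_1)-c\tau+7\rho\le R-ct+13\rho$. ∎

### C. The Exponential Phase

**Proposition 7 (Exponential decay).** For every $M>0$ there is a constant $C_M$, depending only on $M$, with the following property. Under (E), every trajectory with $R\le M\rho$ satisfies
$$D(x(t))\le C_MR\,\chi_\mu(t)\,e^{-\mu t}\qquad(t\ge0).$$

*Proof.* Let $h=b/c+\epsilon$. Then $\dot h=-h+\beta/c$ and $h(0)=\sqrt{2/\mu}\,R$. By (E) and (11), $d\le h+q/\sqrt\mu$. Thus $q^2\ge\mu\max\{d-h,0\}^2$, which implies
$$Y:=q^2-ad^2\ge-2a\,d\,h\qquad\text{for }0<a\le\mu .\tag{19}$$

*Step 1: an integral inequality.* Fix $a\in(0,\mu]$ with $a<1$, and set $V=D^2-2ad^2=(1-a)d^2+Y$. With $x^\star$ the projection of $x$ onto $X^\star$, expanding $\|v+a(x-x^\star)\|^2\ge0$ gives
$$\|v\|^2\ge-a\tfrac{d}{dt}d^2-a^2d^2 .$$
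Insert this in (9), and use (19) and the identity $q^2-a^2d^2=aV+(1-a)Y$. The result is
$$\dot V+2aV+2\beta\le4a(1-a)\,d\,h .\tag{20}$$
By (19) again,
$$V-\tfrac{1-a}2D^2=\tfrac{(1-a)^2}{2}d^2+\tfrac{1+a}2Y\ge-2a\,d\,h .\tag{21}$$
Define $A_a(t)=\max_{0\le s\le t}e^{as}D(x(s))\ge R$ and $I_a(t)=\int_0^te^{as}\beta(s)\,ds$. The equation for $h$ gives
$$e^{at}h(t)+(1-a)\int_0^te^{as}h(s)\,ds=h(0)+I_a(t)/c .$$
Multiply (20) by $e^{2at}$ and integrate. Using $V(0)\le R^2$, (21) and the last identity, we obtain
$$\tfrac{1-a}2e^{2at}D^2+2I_{2a}(t)\le R^2+4aA_a(t)\big(h(0)+I_a(t)/c\big).\tag{22}$$

*Step 2: the case $R\le\rho/64$.* First take $a=\mu/2$. Then $4ah(0)\le3R$ and $I_a\le I_{2a}=I_\mu$. As long as $A_a(t)\le\rho/2$, (22) gives
$$\tfrac14e^{2at}D^2+I_\mu(t)\le4RA_a(t).$$
Maximizing over earlier times yields $A_a(t)\le16R\le\rho/4$. By continuity, $A_a$ never reaches $\rho/2$. Therefore $I_\mu(t)\le64R^2\le\rho R$ for all $t$.

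Now let $a\in(0,\mu]$ with $a<1$ be arbitrary. Then $4ah(0)\le4\sqrt2R$ and $4aI_a/c\le4R$. So the right-hand side of (22) is at most $11RA_a(t)$, and $A_a(t)\le22R/(1-a)$.

For a given $t>0$, choose $a=\min\{\mu,t/(1+t)\}$. Then $(1-a)^{-1}=\chi_\mu(t)$ and $(\mu-a)t\le1$. Hence
$$D(x(t))\le60R\,\chi_\mu(t)e^{-\mu t}.$$

*Step 3: reduction to Step 2.* Put $L=\sqrt{D^2+2ch}>0$ and $N=q^2+ch$. By (9), $L\dot L\le-N$. By (19) with $a=\mu$,
$$L^2\le d^2+2N\le q^2/\mu+2d\,h+2N\le N(3/\mu+2L/c).$$
It follows that $\frac{d}{dt}(3\ln L+2L/\rho)\le-\mu$. Since $L(0)\le R+2\rho\le(M+2)\rho$, we have $D(x(t_0))\le\rho/64$ at the time $t_0$ given by
$$\mu t_0=2(M+2)+3\ln\big(64(M+2)\big).$$
Apply Step 2 to the trajectory starting from $x(t_0)$, and use $D\le R$ on $[0,t_0]$. This proves the claim with $C_M=60e^{\mu t_0}$. ∎

### D. Proof of Theorem 2

*Sufficiency.* Let $c=c_{\rm lin}\le\lambda\eta$ and $\mu=c_{\exp}\le\sigma^2\le1$, and fix any input. Given $y\in\operatorname{dom}S$, let $w$ be its projection onto $\mathrm{BP}(\Phi y)$. Then $q(w)=q(y)$. Since $X^\star=\mathrm{BP}(\bar u)$, Definition 1 gives
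$$B(y)-B(w)=\lambda\big(S(y)-\nu(\Phi y)\big)\ge c\|y-w\|,\qquad d(w)\le q(y)/\sqrt\mu .$$
So (L) holds. Because $d(y)\le\|y-w\|+d(w)$ and $B(w)\ge0$, so does (E).

Proposition 6 gives the first line of (6) with offset $23c/\mu$. In particular, $D(x(t_{\rm cross}))\le23c/\mu$. Proposition 7, applied from that time, gives the second line with $\kappa=23C_{23}\,c/\mu$.

*Necessity.* Lemma 1 provides an input and a trajectory that decays exactly as $e^{-\sigma^2t}$. Hence $c_{\exp}\le\sigma^2$.

Suppose $c_{\rm lin}>\lambda\eta$. Then there is $y\in\operatorname{dom}S$, with $y\notin\mathrm{BP}(\Phi y)$, such that
$$c':=\lambda\,\frac{S(y)-\nu(\Phi y)}{\operatorname{dist}(y,\mathrm{BP}(\Phi y))}<c_{\rm lin}.$$
Let $p$ be a dual vector for $\Phi y$. For $s>0$, take $u=s\Phi y+\lambda p$ and $x(0)=sy$. By (2), (4) and homogeneity,
$$R=d(x(0))=s\operatorname{dist}(y,\mathrm{BP}(\Phi y)),\qquad E(x(0))-\min E=c'R .$$
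Now (10) gives $D(x(t_{\rm cross}))\ge R\big(1-\sqrt{c'/c_{\rm lin}}\big)$. This is unbounded as $s\to\infty$, whereas (6) bounds it by $\kappa$. ∎

### E. Proof of Theorem 3

*Condition (L).* Let $s_0\in(0,1]$ be the smallest singular value among all submatrices formed by linearly independent columns of $\Phi$. Fix $x^\star\in X^\star$ and put $a_0=1+\|x^\star\|+\|\bar u\|/s_0$.

Given $y\in\operatorname{dom}S$, choose a closed orthant $O\subseteq\operatorname{dom}S$ containing $y$. The pointed polyhedron $\{w\in O:\Phi w=\Phi y\}$ is the sum of the convex hull of its vertices and the cone $O\cap\ker\Phi$. Write $y=w+\zeta$ accordingly.

Each vertex is supported on linearly independent columns, so $\|w\|\le\|\Phi y\|/s_0$. Since $S$ is linear on $O$,
$$q(w)=q(y),\qquad B(y)-B(w)=\lambda S(\zeta),\qquad d(w)\le a_0+q(y)/s_0 .$$
Thus (L) holds for all finite $c>0$ and $\mu>0$ satisfying
$$c\le\lambda\eta_0,\qquad\mu\le s_0^2,\qquad c/\mu\ge a_0 .\tag{23}$$

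*Condition (E).* Let $0<\mu\le\mu_u$. Then $d(y_K)\le q(y_K)/\sqrt\mu$ and $q(y_K)\le q(y)+\|y-y_K\|_1$. By (3),
$$d(y)\le\|y-y_K\|+d(y_K)\le\frac{2B(y)}{\gamma_0\sqrt\mu}+\frac{q(y)}{\sqrt\mu}.\tag{24}$$

*Sufficiency in (i).* Apply Proposition 6 with $c=c_{\rm lin}$ and $\mu$ small enough for (23). This gives the first line of (6), and bounds $D(x(t_{\rm cross}))$ independently of $x(0)$. The second line follows from Proposition 7 and (24) with $\mu=c_{\exp}$.

*Sufficiency in (ii).* Let $\eta_0=\infty$. If $R\ge46a_0$, then (23) holds with $\mu=s_0^2$ and $c=\mu R/46$. Proposition 6 gives $D(x(46/s_0^2))\le R/2$. If $R\le46a_0$, then Proposition 7 and (24) give a time, independent of $x(0)$, at which $D\le R/2$.

Since $D$ is nonincreasing, it is therefore halved over every interval of some fixed length. This is global exponential stability.

*Necessity.* Lemma 1(i) forces $c_{\exp}\le\mu_u$. Suppose $\eta_0<\infty$, and let $\zeta\in\ker\Phi$ be a unit vector with $S(\zeta)=\eta_0$. Start from $x(0)=x^\star+s\zeta$. Then $R=d(x(0))$, $R/s\to1$ as $s\to\infty$, and $E(x(0))-\min E\le\lambda\eta_0s$. For any $c>\lambda\eta_0$, (10) gives
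$$D(x(R/c))\ge R\big(1-\sqrt{\lambda\eta_0/c}-o(1)\big).$$
This rules out both the linear rate $c$ and global exponential stability. ∎

### F. Proof of Corollary 4

We combine the margins with restricted injectivity, as in [8]. Let $J$ be the set of neurons with margin less than $\gamma$. Fix $x^\star\in X^\star$, and put $\omega=y-x^\star$ for $y\in\operatorname{dom}S$. Since $x^\star$ vanishes outside $J$, we have $\gamma\|\omega_{J^c}\|_1\le B(y)$. By RIP and unit normalization,
$$\sqrt{1-\delta}\,\|\omega\|\le\|\Phi\omega_J\|+\|\omega_{J^c}\|_1\le q(y)+2B(y)/\gamma .$$
This is (E) with parameters $(2c_{\rm lin},c_{\exp})$.

It implies (L) with parameters $(c_{\rm lin},c_{\exp}/4)$. Indeed, if $B(y)\ge c_{\rm lin}d(y)$, take $w$ to be the projection of $y$ onto $X^\star$. Otherwise (E) gives $d(y)\le2q(y)/\sqrt{c_{\exp}}$, and we take $w=y$. Now apply Proposition 6, and then Proposition 7 with $M=46$. ∎

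## VI. Conclusions

Linear-exponential convergence of the PFCN and the FCN requires no hypothesis on the normalized dictionary or on the equilibrium. The optimal rates are $(\lambda\eta,\sigma^2)$ over all inputs and $(\lambda\eta_0,\mu_u)$ for a fixed input.

The optimality claims concern the rates. The absolute constant in the exponential branch is large, and we have not optimized it. Moreover, $\eta$ and $\sigma$ account for all inputs, including those without very sparse solutions, so they can be small. Estimating them for structured dictionaries and treating time-varying inputs are natural next steps.

## Appendix: Proof of Lemma 1

*(i) The value of $\mu_u$.* Suppose $K\ne\{0\}$. Then $K$ contains a coordinate half-line. Along it $q/d\to1$, because $X^\star$ is bounded and the atoms have unit norm. So $\mu_u\le1$.

For $x^\star\in X^\star$, let $T$ be the tangent cone of $K$ at $x^\star$. By (2) and polyhedrality, the normal cone of $X^\star$ at $x^\star$ is the polar cone $(T\cap\ker\Phi)^\circ$. Every $y\in K\setminus X^\star$ that projects onto $x^\star$ therefore has the form $x^\star+\tau\omega$, with $\tau>0$ and
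$$\omega\in T\cap(T\cap\ker\Phi)^\circ,\qquad\|\omega\|=1 .\tag{25}$$
Conversely, each $\omega$ in (25) gives such a point for all small $\tau>0$. At these points, $q(y)^2/d(y)^2=\|\Phi\omega\|^2$.

The set (25) is compact and does not meet $\ker\Phi$. Each $T$ is a product of lines, half-lines and copies of $\{0\}$, so only finitely many cones $T$ occur over all inputs. Hence $\mu_u$ is attained, is positive, and takes only finitely many values as $u$ varies.

*The extremal trajectory.* Let $(x^\star,\omega)$ attain $\mu_u$. The $C^1$ function $\frac12(q^2-\mu_ud^2)$ is non-negative on $K$ and vanishes at $x^\star+\tau\omega$ for small $\tau\ge0$. Its gradient there is $-\tau\psi$, where
$$\psi=\mu_u\omega-\Phi^\top\Phi\omega .$$
Thus $\psi$ is normal to $K$ at $x^\star+\tau\omega$ for all small $\tau>0$, and by closedness also for $\tau=0$.

By (3), $B\ge\gamma_0\operatorname{dist}(\cdot,K)$. So every normal vector of norm at most $\gamma_0$ at a point $z\in K$ belongs to $\partial B(z)$. For small $\tau>0$, the curve $x(t)=x^\star+\tau e^{-\mu_ut}\omega$ has
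$$z=x^\star+(1-\mu_u)\tau e^{-\mu_ut}\omega,\qquad-v-g=\tau e^{-\mu_ut}\psi .$$
It therefore satisfies (7), and is the required trajectory.

If $K=\{0\}$, take $x^\star=0$ and any unit vector $\omega$. The same curve works, since $z=0$ and every vector is normal to $K$.

*(ii)* By finiteness, $\underline\mu=\min_u\mu_u$ exists and is positive. By (4), some input has $K\ne\{0\}$. Since $\mu_u\le1$ for such inputs, the minimum is attained at one of them. Every $y\in K$ lies in $\mathrm{BP}(\Phi y)$, so $\sigma d(y)\le q(y)$. Hence $\sigma^2\le\underline\mu$.

Conversely, take $\xi,\xi'\in\Phi(\operatorname{dom}S)$. The function $\nu$ is polyhedral, so the segment from $\xi$ to $\xi'$ splits into finitely many consecutive pieces $[\xi_j,\xi_{j+1}]$ on which $\nu$ is affine. Let $p$ be a dual vector at the midpoint of one piece. On that piece, $\nu-\langle p,\cdot\rangle$ is affine, non-negative and zero at the midpoint, so it vanishes identically.

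For the input $\xi_{j+1}+\lambda p$, (4) now gives $X^\star=\mathrm{BP}(\xi_{j+1})$ and $\mathrm{BP}(\xi_j)\subseteq K$. Every point of $\mathrm{BP}(\xi_j)$ is therefore within $\|\xi_j-\xi_{j+1}\|/\sqrt{\underline\mu}$ of $\mathrm{BP}(\xi_{j+1})$. Summing over the pieces gives $\sigma^2\ge\underline\mu$.

*(iii)* Hoffman's lemma [13] states that for every matrix $A$ there is $H<\infty$ such that
$$\operatorname{dist}(y,\{w:Aw\le a\})\le H\|(Ay-a)_+\|_\infty$$
for all $y$ and all $a$ for which the polyhedron is nonempty.

The set $\mathrm{BP}(\Phi y)$ is described by $\Phi w=\Phi y$, by $s^\top w\le\nu(\Phi y)$ for all $s\in\{-1,1\}^n$, and, in the positive problem, by $w\ge0$. The matrix of this system does not depend on $y$. For $y\in\operatorname{dom}S$, the largest violation at $w=y$ is $S(y)-\nu(\Phi y)$. Thus $\eta\ge1/H>0$.

Finally, $\mathrm{BP}(0)=\{0\}$, so restricting the infimum in Definition 1 to $\ker\Phi$ gives $\eta\le\eta_0$. ∎
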